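# Few Candidates, Abstaining Voters, and the Welfare Cost of EJR+ in Temporal Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporal voting, one candidate is selected in each of several rounds. Known bounds on the welfare cost of justified representation (JR) and its variants assume that nobody abstains, and the lower bounds use about as many candidates as voters. We ask whether proportionality becomes cheap when the number $m$ of candidates is small.

For JR, PJR and EJR it does: the price is $\Theta(\sqrt m)$, regardless of the electorate, the horizon and the amount of abstention. For EJR+ the answer depends on participation. If every voter takes part in at least a $\theta$ fraction of the rounds, the price is $\Theta(\sqrt{m/\theta})$. Without such a guarantee it is unbounded, even for yes/no decisions. When $n$ voters each vote yes, vote no or abstain, EJR costs a factor of at most $(1+\sqrt2)/2$, whereas the price of EJR+ is $n^{1/3}$ up to a factor $O((\log n)^{1/3})$.

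## 1 Introduction

Repeated collective decisions often involve many people and few options. An association votes on a series of motions, or an online community chooses each day among a handful of proposals. Participation in such settings is uneven: some members vote every time, while most vote occasionally. Following the plurality in every round maximizes the total number of approvals, but it can let the regular participants decide everything.

The *temporal voting* model addresses this problem with axioms that protect groups over the whole horizon. In increasing order of strength, these are justified representation (JR), its proportional and extended versions (PJR and EJR), and EJR+. Teh [2026a] studied their *price*, the worst-case factor by which they reduce the best attainable utilitarian welfare. For $n$ voters, he obtained a lower bound of $\Omega(\sqrt n)$ and an upper bound of $n$ for all four axioms, and an essentially tight formula for JR.

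His lower bounds give almost every voter a private candidate, and his upper bounds require a nonempty ballot from every voter in every round. The settings above have neither feature. This leads to two questions:

1. Is the price of proportionality bounded in terms of the number of candidates?
2. Does the answer change when voters may abstain?

### 1.1 Our Contributions

We answer both questions for all four axioms, up to absolute constant factors.

| | No abstention | Participation rate at least $\theta$ | Yes/no/abstain ballots, at most $n$ voters |
|---|---|---|---|
| JR, PJR, EJR | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ | at most $(1+\sqrt2)/2$ |
| EJR+ | $\Theta(\sqrt m)$ | $\Theta(\sqrt{m/\theta})$ | $\Omega((n/\log n)^{1/3})$ and $O(n^{1/3})$ |

In Section 3, we bound the price of JR, PJR and EJR by $O(\sqrt m)$ on all elections. If every ballot names at most one candidate, the price of PJR and EJR is exactly $(1+\sqrt m)/2$.

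In Section 4, we determine the order of the price of EJR+ for every $m$ and every participation rate. In particular, replacing EJR by EJR+ can cost an arbitrarily large factor with only two candidates.

In Section 5, we determine how this cost grows with the electorate for two candidates. The exponent is $1/3$, and a gap of $(\log n)^{1/3}$ remains. All proofs are in the appendix.

### 1.2 Related Work

**Temporal voting.** Temporal JR and PJR are due to Bulteau et al. [2021], EJR to Chandak et al. [2024], and EJR+ to Phillips et al. [2025]. They adapt multiwinner axioms; see Aziz et al. [2017] and Brill and Peters [2023]. An attraction of EJR+ is that it can be verified in polynomial time, while verifying the other three is coNP-complete [Elkind et al., 2025]. Teh [2026b] introduced a further verifiable strengthening, FJR+, to which our bounds for EJR+ also apply. Skowron and Górecki [2022] study proportionality for binary issues.

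**Welfare-proportionality tradeoffs.** Besides Teh [2026a], the closest temporal work is that of Elkind et al. [2024], who price an individual proportionality axiom. Both papers use $m$ as a parameter for running times, but not for prices.

For committees of size $k$, the price of JR is about $\sqrt k/2$ [Lackner and Skowron, 2020; Elkind et al., 2022]. Brill and Peters [2024] attain this bound with EJR+, so in that model EJR+ is asymptotically no more expensive than JR in the worst case. Our results show that this fails in temporal voting.

Michorzewski et al. [2020] obtain a price of order $\sqrt m$ for fairly dividing a divisible budget under one approval profile. Section 3 is an analogue for indivisible rounds, changing preferences and abstention.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. A *temporal election* $E$ has a set $P$ of $m\ge2$ candidates, a set $N$ of $n$ voters, and $\ell$ rounds. In round $r$, voter $i$ approves a set $s_{i,r}\subseteq P$; she *abstains* if it is empty. We assume that some ballot is nonempty.

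The election is *single-choice* if $|s_{i,r}|\le1$ for all $i$ and $r$. It has *participation rate at least $\theta$* if each voter has a nonempty ballot in at least $\theta\ell$ rounds. Elections with rate $1$ are called *complete*.

Let $N_r(c)$ be the set of voters approving $c$ in round $r$. A group $S$ *agrees* in round $r$ if $S\subseteq N_r(c)$ for some $c$. Following Teh [2026b], let $h_r(S)=\max_c|S\cap N_r(c)|$.

An *outcome* is a sequence $\mathbf o\in P^\ell$. We write $\mathrm{sat}_S(\mathbf o)$ for the number of rounds $r$ in which some member of $S$ approves $o_r$, and $\mathrm{sat}_i(\mathbf o)$ when $S=\{i\}$.

### 2.1 Proportional Representation Axioms

**Definition 2.1 (JR/PJR/EJR).** For a nonempty group $S$ that agrees in exactly $t$ rounds, let $d(S)=\lfloor t|S|/n\rfloor$. An outcome $\mathbf o$ provides

- *JR* if $\mathrm{sat}_S(\mathbf o)\ge\min\{1,d(S)\}$ for all $S$;
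- *PJR* if $\mathrm{sat}_S(\mathbf o)\ge d(S)$ for all $S$;
- *EJR* if $\max_{i\in S}\mathrm{sat}_i(\mathbf o)\ge d(S)$ for all $S$.

**Definition 2.2 (EJR+).** For positive integers $\sigma,\tau$, a group $S$ is *$(\sigma,\tau)$-cohesive* if $h_r(S)\ge\sigma$ in at least $\tau$ rounds. An outcome $\mathbf o$ provides *EJR+* if, whenever such a group agrees in a round $r$, either (i) some $i\in S$ has $\mathrm{sat}_i(\mathbf o)\ge\lfloor\sigma\tau/n\rfloor$, or (ii) all of $S$ approves $o_r$.

It is known that EJR+ $\Rightarrow$ EJR $\Rightarrow$ PJR $\Rightarrow$ JR. Our upper bounds for EJR+ establish a stronger condition, considered by Teh [2026b]. Let $U_d=\{i:\mathrm{sat}_i(\mathbf o)<d\}$. We call $\mathbf o$ *safe at level $d$* if

$$\sum_r h_r(U_d)<nd,$$

and *safe* if this holds for all integers $d\ge1$. A safe outcome provides EJR+. Indeed, a cohesive group failing (i) lies in $U_d$ for $d=\lfloor\sigma\tau/n\rfloor\ge1$, and then $\sum_rh_r(U_d)\ge\sigma\tau\ge nd$.

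### 2.2 Price of Proportional Representation

The *utilitarian welfare* of $\mathbf o$ is $\mathrm{Util}(\mathbf o)=\sum_i\mathrm{sat}_i(\mathbf o)$. Its maximum is $\mathrm{Util}^*(E)=\sum_rh_r(N)$. Let $\mathrm{Util}^\Phi(E)$ be its maximum over outcomes providing an axiom $\Phi$, and put

$$\rho_\Phi(E)=\mathrm{Util}^*(E)/\mathrm{Util}^\Phi(E).$$

The *price* of $\Phi$ on a class of elections is the supremum of $\rho_\Phi$ over the class. We write $\mathcal P^{m,\theta}(\Phi)$ for the price on elections with $m$ candidates and participation rate at least $\theta$, where $n$ and $\ell$ are arbitrary.

### 2.3 A Reference Outcome

The Proportional Approval Voting (PAV) score of $\mathbf o$ is $\sum_i\sum_{j=1}^{\mathrm{sat}_i(\mathbf o)}1/j$. Among the outcomes with maximum score, fix one whose minimum voter satisfaction is as small as possible. We call it the *reference outcome* $\mathbf o$, and use the following notation throughout:

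$$u_i=\mathrm{sat}_i(\mathbf o),\qquad W=\sum_iu_i,\qquad n_+=|\{i:u_i>0\}|,$$

$$Y_r=N_r(o_r),\qquad \pi_r=\sum_{i\in Y_r}\frac1{u_i},\qquad w(S)=\sum_{i\in S}\frac1{u_i+1}.$$

The next lemma collects known facts. The inequalities come from the standard PAV exchange argument [Aziz et al., 2017; Chandak et al., 2024]. The tie-breaking idea and the existence of safe outcomes are due to Teh [2026b].

**Lemma 2.3.** *We have $w(N_r(c))\le\pi_r$ for all $r$ and $c$, and $\sum_r\pi_r=n_+\le\min\{n,W\}$. The reference outcome is safe.*

The following consequence enters each of our asymptotic upper bounds.

**Lemma 2.4.** *Let $R$ be a set of rounds. For each $r\in R$, let $S_r$ be a possibly empty group that agrees in round $r$, and let $t_r>0$. Then $\sum_{i\in\bigcup_r S_r}(u_i+1)\le3W$, and*

$$\Big(\sum_{r\in R}|S_r|\Big)^2\le3W\Big(\sum_{r\in R}t_r\Big)\Big(\sum_{r\in R}\frac{w(S_r)}{t_r}\Big).$$

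*In particular,*

$$\Big(\sum_{r\in R}h_r(N)\Big)^2\le3W\,n_+|R|.\tag{1}$$

## 3 Price of JR, PJR and EJR

We start with a lower bound. It uses the familiar election with one large party and many small ones [Lackner and Skowron, 2020; Michorzewski et al., 2020; Teh, 2026a].

**Proposition 3.1.** *On complete single-choice elections with $m$ candidates, the price of JR is at least $\sqrt m/2$, and the price of PJR is at least $(1+\sqrt m)/2$.*

Changing preferences, overlapping approvals and abstention together cost at most a further constant factor.

**Theorem 3.2.** *Let $E$ be an election with $m$ candidates.*

1. *We have $\rho_{\mathrm{EJR}}(E)\le2+\sqrt{12(m-1)}$.*
2. *If $m=2$, then $\rho_{\mathrm{EJR}}(E)\le4/3$.*
3. *If $E$ is single-choice, then $\rho_{\mathrm{EJR}}(E)\le(1+\sqrt m)/2$.*

*Consequently, $\mathcal P^{m,\theta}(\Phi)=\Theta(\sqrt m)$ for $\Phi\in\{\mathrm{JR},\mathrm{PJR},\mathrm{EJR}\}$, uniformly in $\theta\in[0,1]$. On single-choice elections, PJR and EJR have price exactly $(1+\sqrt m)/2$.*

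The proof splits the electorate into disjoint groups and gives each group its share of the rounds in which it agrees. If the groups claim most of a round, then most voters take part in it. Since there are few candidates, the selected one then has substantial support on average. If the groups claim little of a round, it usually goes to a most approved candidate.

## 4 Price of EJR+

Under EJR+, a group can base its claim on different members in different rounds. A round can therefore be fully claimed although almost everybody abstains in it. The next theorem measures this effect.

**Theorem 4.1.** *For all $m\ge2$ and $\theta\in(0,1]$,*

$$\frac1{16}\left\lfloor\sqrt{\frac{m-1}{\theta}}\right\rfloor\le\mathcal P^{m,\theta}(\mathrm{EJR+})\le\sqrt{\frac{6m}{\theta}}.$$

*Consequently, $\mathcal P^{m,\theta}(\mathrm{EJR+})=\Theta(\sqrt{m/\theta})$, and $\mathcal P^{2,0}(\mathrm{EJR+})=\infty$.*

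To see the idea for $m=2$, let about $n/k$ regular voters always approve $z$. In each round, a fresh random set of about $n/k^2$ occasional voters approves $y$. The occasional voters make up almost the whole electorate, so EJR+ entitles one of them to win almost every round in which she votes. The same holds after any small set of them is removed.

Selecting $z$ in much more than a $1/k$ fraction of the rounds hurts nearly all occasional voters at once, and so violates this entitlement. Thus $y$ must win almost always, although $z$ is $k$ times as popular. One additional round prevents the outcome from escaping through alternative (ii) of Definition 2.2.

**Remark 4.2.** Teh [2026a] assumes completeness and $\ell\ge n$ to exclude degenerate instances, such as those with rounds in which nothing is approved. Our lower-bound elections have no such rounds, and they satisfy $\ell\ge n$.

## 5 Two Candidates

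Without a participation guarantee, the price of EJR+ grows with the electorate. For two candidates we determine the exponent.

**Theorem 5.1.** *Every two-candidate election $E$ with $n$ voters satisfies $\rho_{\mathrm{EJR+}}(E)=O(n^{1/3})$. Conversely, for every $n\ge2$ there is a single-choice two-candidate election $E$ with at most $n$ voters and $\rho_{\mathrm{EJR+}}(E)=\Omega((n/\log n)^{1/3})$.*

The lower bound is a sparse version of the construction above. For the upper bound, we start from the reference outcome and reverse a random $n^{-1/3}$ fraction of its decisions. This recovers enough welfare, but may break constraints that were nearly tight.

Two effects restore those constraints. Frequent supporters of the rejected candidates gain a great deal, which weakens their claims. On the other side, we shield a suitable set of relatively satisfied voters from every reversal, so that they cannot fall into an underrepresented group. Lemma 2.4 shows that if the reference outcome loses a factor of about $\beta$, these effects create slack of order $\beta^2$. The reversals consume slack of order $n^{2/3}$, and the two quantities balance at $\beta\approx n^{1/3}$.

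**Remark 5.2.** Safety implies FJR+, which implies EJR+ [Teh, 2026b, Definition 3.1 and Theorem 3.2]. Our upper bounds produce safe outcomes, so Theorems 4.1 and 5.1 also hold for FJR+.

## 6 Conclusion

A short list of candidates makes JR, PJR and EJR inexpensive under every pattern of participation. It does so for EJR+ only if voters take part regularly. On yes/no decisions with abstention, EJR always permits more than 82% of the optimal welfare, while EJR+ may permit only a vanishing fraction.

Several refinements remain open. We have not closed the logarithmic gap in Theorem 5.1. Its lower bound extends to every $m\ge2$ by adding unapproved candidates, but our upper bound is specific to $m=2$. We also do not know whether the constant $(1+\sqrt m)/2$ holds for EJR with arbitrary approval ballots. Finally, our upper bounds are existential, and it would be useful to attain them in polynomial time.

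## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
- R. Bredereck, P. Faliszewski, A. Kaczmarczyk and R. Niedermeier. An experimental view on committees providing justified representation. *IJCAI*, 2019.
- M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
- M. Brill and J. Peters. Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting. *AAAI*, 2024.
- L. Bulteau, N. Hazon, R. Page, A. Rosenfeld and N. Talmon. Justified representation for perpetual voting. *IEEE Access*, 2021.
- N. Chandak, S. Goel and D. Peters. Proportional aggregation of preferences for sequential decision making. *AAAI*, 2024.
- E. Elkind, P. Faliszewski, A. Igarashi, P. Manurangsi, U. Schmidt-Kraepelin and W. Suksompong. The price of justified representation. *AAAI*, 2022.
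- E. Elkind, T. Y. Neoh and N. Teh. Temporal elections: Welfare, strategyproofness, and proportionality. *ECAI*, 2024.
- E. Elkind, S. Obraztsova, J. Peters and N. Teh. Verifying proportionality in temporal voting. *AAAI*, 2025.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- M. Lackner and P. Skowron. Utilitarian welfare and representation guarantees of approval-based multiwinner rules. *Artificial Intelligence*, 2020.
- M. Michorzewski, D. Peters and P. Skowron. Price of fairness in budget division and probabilistic social choice. *AAAI*, 2020.
- B. Phillips, E. Elkind, N. Teh and T. Wąs. Strengthening proportionality in temporal voting. arXiv:2505.22513, 2025.
- J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 2000.
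- P. Skowron and A. Górecki. Proportional public decisions. *AAAI*, 2022.
- N. Teh. The price of proportional representation in temporal voting. arXiv:2605.11157, 2026a.
- N. Teh. Full justified representation in temporal voting: Efficient computation and verification. arXiv:2609.35826, 2026b.

# Appendix

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 2.3

Let $S=N_r(c)$. Replacing $o_r$ by $c$ changes the PAV score by

$$\sum_{i\in S\setminus Y_r}\frac1{u_i+1}+\sum_{i\in S\cap Y_r}\frac1{u_i}-\pi_r\le0.$$

Hence $w(S)\le\pi_r$. If equality holds, then $S\cap Y_r=\varnothing$ and the replacement preserves the score. Each voter with $u_i>0$ contributes $1/u_i$ to exactly $u_i$ of the numbers $\pi_r$. Thus $\sum_r\pi_r=n_+\le\min\{n,W\}$.

Fix $d\ge1$, and let $c_r$ attain $h_r(U_d)$. Every $i\in U_d$ has $u_i+1\le d$, so

$$\frac1d\sum_rh_r(U_d)\le\sum_rw(N_r(c_r))\le\sum_r\pi_r=n_+\le n.$$

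Suppose that equality holds throughout. Then $n_+=n$, so a least satisfied voter belongs to some $Y_r$. Since $w(N_r(c_r))=\pi_r$, replacing $o_r$ by $c_r$ preserves the score and lowers her satisfaction. This contradicts the choice of $\mathbf o$. ∎

### A.2 Proof of Lemma 2.4

Let $I=\bigcup_{r\in R}S_r$. Each $i\in I$ with $u_i=0$ contributes at least $1$ to $\sum_rw(S_r)$, which is at most $W$ by Lemma 2.3. Every other voter has $u_i+1\le2u_i$. Hence $\sum_{i\in I}(u_i+1)\le3W$.

Let $\alpha_i=|\{r\in R:i\in S_r\}|$. By Cauchy–Schwarz,

$$\alpha_i^2\le\Big(\sum_{r\in R}t_r\Big)\sum_{r:\,i\in S_r}\frac1{t_r}.$$

A second application gives

$$\Big(\sum_{i\in I}\alpha_i\Big)^2\le3W\sum_{i\in I}\frac{\alpha_i^2}{u_i+1}\le3W\Big(\sum_{r\in R}t_r\Big)\sum_{r\in R}\frac{w(S_r)}{t_r}.$$

This is the claimed inequality, because $\sum_i\alpha_i=\sum_r|S_r|$. For (1), let $S_r$ be a largest set $N_r(c)$ and take $t_r=1$. ∎

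## B Omitted Proofs in Section 3

### B.1 Proof of Proposition 3.1

Take one party of $b$ voters and $m-1$ parties of $a\le b$ voters each. Every party always approves only its own candidate. Let $\ell=n=b+(m-1)a$.

PJR requires at least $a$ rounds for each small party, and so does JR if $a=1$. The constrained welfare is then at most $b^2+(m-1)a^2$, while the optimum is $b\ell$. The ratio is therefore at least $f(b/a)$, where

$$f(t)=\frac{t(t+m-1)}{t^2+m-1}.$$

Since $f(1+\sqrt m)=(1+\sqrt m)/2$, letting $b/a\to1+\sqrt m$ proves the bound for PJR.

The derivative of $f$ has the sign of $m-(t-1)^2$. For JR, take $a=1$ and $b=\lceil\sqrt m\rceil$. This gives $f(b)\ge f(\sqrt m)\ge\sqrt m/2$. ∎

### B.2 Proof of Theorem 3.2

We use the partition underlying the Greedy Cohesive Rule [Bredereck et al., 2019; Elkind et al., 2025]. Among the remaining voters, repeatedly choose and remove a nonempty group $S_j$ that maximizes $d(S_j)$.

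An outcome that gives every member of every $S_j$ satisfaction at least $d(S_j)$ provides EJR. Indeed, if $S_j$ is the first chosen group meeting a group $S$, then $S$ was available at that step, so $d(S_j)\ge d(S)$.

Introduce a variable $x_{jr}\ge0$ whenever $S_j$ agrees in round $r$, subject to

$$\sum_jx_{jr}\le1\quad\text{for all }r,\qquad\sum_rx_{jr}\ge d(S_j)\quad\text{for all }j.$$

These constraints define an integral polytope, since the incidence matrix of a bipartite graph is totally unimodular. The point $x_{jr}=|S_j|/n$ is feasible, so it is the expectation of a random feasible $0/1$ point.

For each pair $(j,r)$, fix a candidate approved by all of $S_j$ in round $r$, and select it when the corresponding variable is $1$. In an unassigned round, select a fixed most approved candidate $z_r$. This yields a lottery over EJR outcomes.

Fix a round $r$ with $h_r(N)>0$. Put $a_c=|N_r(c)|/n$ and $a=a_{z_r}$. For $c\ne z_r$, let $p_c$ be the probability of selecting $c$, and let $p=\sum_{c\ne z_r}p_c$. The groups are disjoint, so $p_c\le a_c$. The expected welfare in this round, divided by $n$, is

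$$(1-p)a+\sum_{c\ne z_r}p_ca_c\ \ge\ (1-p)a+\frac{p^2}{m-1}.\tag{2}$$

For part 1, let $R$ be the set of rounds with $p>1/2$, and write $V=\mathrm{Util}^{\mathrm{EJR}}(E)$. Summing (2) gives

$$V\ge\frac12\sum_{r\notin R}h_r(N)+\frac{n|R|}{4(m-1)}.$$

Also $V\ge W$, because the reference outcome provides EJR. By (1),

$$\mathrm{Util}^*(E)\le2V+\sqrt{3Wn|R|}\le\big(2+\sqrt{12(m-1)}\big)V.$$

For part 2, $a\le1$ implies that (2) is at least $a(1-p+p^2)\ge3a/4$. Summing over rounds proves the bound.

For part 3, single-choice ballots give $a\le1-p$. With $x=1-p$, expression (2) is at least

$$a\Big(x+\frac{(1-x)^2}{(m-1)x}\Big)=a\cdot\frac{mx+1/x-2}{m-1}\ge a\cdot\frac{2\sqrt m-2}{m-1}=\frac{2a}{1+\sqrt m}.$$

Again we sum over rounds. The consequences follow from Proposition 3.1. ∎

## C Omitted Proofs in Section 4

### C.1 A Common Construction

The lower bounds in Theorems 4.1 and 5.1 share the following *main part*. Fix integers $k\ge16$ and $g\in[k^2]$, and positive multiples $\sigma\le J$ of $k$. Put $q=k^2$.

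- The candidates include $z,y_1,\dots,y_g$. Any others are never approved.
- There are $L=qJ$ *main rounds*, divided into $J$ phases. The rounds of each phase are indexed by $\mathbb Z_q$.
- There are $k\sigma$ regular voters, who approve only $z$ in every main round.
- There is a set $D$ of $q\sigma$ occasional voters, divided into $\sigma$ blocks of size $q$. For each block and phase, choose a bijection $\phi$ from the block to $\mathbb Z_q$. For each $c\in[g]$, voter $i$ of that block approves only $y_c$ in round $\phi(i)+c$ of that phase. She abstains in its other rounds.

In each main round, each $y_c$ has exactly one approver in each block. For $V\subseteq D$ and a set $R$ of main rounds, let $I(V,R)=\sum_{r\in R}|V\cap N_r(y_1)|$.

Call an outcome *$z$-heavy* if it selects $z$ in at least $14L/k$ main rounds. Call the main part *well spread* if the following hold for every $V\subseteq D$ with $|V|=k\sigma$:

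- **(P1)** In every $z$-heavy outcome, the total satisfaction of $V$ from main rounds is at most $(k-7)\sigma J$.
- **(P2)** $I(V,R)\le2\sigma J$ for every set $R$ of $L/k$ main rounds.

**Lemma C.1.** *The bijections can be chosen so that the main part is well spread in each of the following cases:*

- *(a) $J=2\sigma$, and $\sigma$ is sufficiently large in terms of $k$ and $m$;*
- *(b) $g=1$ and $\sigma\ge17k\ln(ek)$.*

*Proof.* Choose the $\sigma J$ bijections independently and uniformly. We use the usual union bound for random dispersers; see Radhakrishnan and Ta-Shma [2000]. For a fixed $V$ and a fixed outcome or set $R$, the quantity in (P1) has mean at most $(k-14)\sigma J$, and the quantity in (P2) has mean $\sigma J$.

(a) Each quantity is a sum of $\sigma J$ independent variables with values in $[0,q]$. By Hoeffding's inequality, it exceeds its mean by $\sigma J$ with probability at most $\exp(-2\sigma J/q^2)=\exp(-4\sigma^2/q^2)$. There are at most $2^{q\sigma}(m^L+2^L)=\exp(O_{k,m}(\sigma))$ quantities to consider. The union bound therefore succeeds for large $\sigma$.

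(b) The count $I(V,R)$ is a sum of independent hypergeometric variables. Their moment generating functions are bounded by those of the corresponding binomials [Hoeffding, 1963, Theorem 4], so the Chernoff bounds apply. Thus $I(V,R)\notin[\sigma J/2,\,2\sigma J]$ with probability at most $2e^{-\sigma J/8}$. The number of pairs $(V,R)$ is

$$\binom{k^2\sigma}{k\sigma}\binom{k^2J}{kJ}\le(ek)^{2kJ},$$

and $2(ek)^{2kJ}e^{-\sigma J/8}\le2(ek)^{-kJ/8}<1$. Hence some choice puts every $I(V,R)$ in this interval, which gives (P2).

The voters in $V$ cast $k\sigma J$ approvals in the main rounds. The $z$-rounds of a $z$-heavy outcome contain 14 disjoint sets of size $L/k$, and each accounts for at least $\sigma J/2$ of these approvals. This gives (P1). ∎

**Lemma C.2.** *Suppose that the main part is well spread.*

1. *An outcome that is not $z$-heavy obtains welfare at most $15L\sigma$ from the main rounds, whereas always selecting $z$ obtains $kL\sigma$.*
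2. *For a $z$-heavy outcome, let $S_0$ consist of the voters in $D$ who are satisfied in at most $(1-7/k)J$ main rounds. Then $|D\setminus S_0|<k\sigma$. Moreover, in at least $(1-1/k)L$ main rounds, at least $(1-2/k)\sigma$ members of $S_0$ approve $y_1$.*

*Proof.* A main round yields welfare $k\sigma$ if $z$ is selected, and at most $\sigma$ otherwise. This proves part 1.

Any $k\sigma$ voters of $D\setminus S_0$ would violate (P1), so $|D\setminus S_0|<k\sigma$. Extend $D\setminus S_0$ to a set $V\subseteq D$ of size $k\sigma$. By (P2), fewer than $L/k$ main rounds have more than $2\sigma/k$ approvers of $y_1$ in $V$. Since $y_1$ has $\sigma$ approvers in every main round, part 2 follows. ∎

### C.2 Proof of Theorem 4.1

*Upper bound.* Each voter belongs to at least $\theta\ell$ of the sets $N_r(c)$. By Cauchy–Schwarz and Lemma 2.3,

$$\theta\ell\,\frac{n^2}{W+n}\le\theta\ell\,w(N)\le\sum_{r,c}w(N_r(c))\le mn_+.$$

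Therefore

$$\theta\ell n_+\le m(n_+/n)^2(W+n)\le m(W+n_+)\le2mW.$$

Applying (1) to all rounds gives $\mathrm{Util}^*(E)^2\le6mW^2/\theta$. The reference outcome provides EJR+, so the bound follows.

*Lower bound.* Let $k=\lfloor\sqrt{(m-1)/\theta}\rfloor$. Prices are at least $1$, so we may assume $k\ge16$. Take a well spread main part with $g=\min\{m-1,k^2\}$ and $J=2\sigma$. It has $n=k(k+1)\sigma$ voters.

Let $D_z$ and $D_y$ be disjoint unions of $\sigma/k$ blocks each, so that both have size $k\sigma$. Add a final round in which $D_z$ approves only $z$, $D_y$ approves only $y_1$, and all other voters approve both. The participation rate is at least $(gJ+1)/(qJ+1)\ge g/q\ge\theta$.

Consider a $z$-heavy outcome, with $S_0$ as in Lemma C.2. Since $|D\setminus S_0|<k\sigma$, the set $S_0$ meets both $D_z$ and $D_y$. If the final round selects $z$, put $S=S_0\setminus D_z$. Otherwise, put $S=S_0\setminus D_y$. In both cases $S$ agrees in the final round, and some member does not approve its winner. Thus alternative (ii) of Definition 2.2 fails.

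Removing $D_z$ or $D_y$ removes at most $\sigma/k$ approvers of $y_1$ from each main round. Hence $S$ is $((1-3/k)\sigma,\,(1-1/k)L)$-cohesive. Since $k$ divides $J$, its entitlement satisfies

$$\Big\lfloor\Big(1-\frac3k\Big)\Big(1-\frac1k\Big)\frac{k}{k+1}\,J\Big\rfloor\ge\Big(1-\frac5k\Big)J>\Big(1-\frac7k\Big)J+1.$$

No member of $S$ reaches it, so alternative (i) fails too.

Thus no EJR+ outcome is $z$-heavy. By Lemma C.2, every EJR+ outcome has welfare at most $15L\sigma+n\le16L\sigma$, while the optimum is at least $kL\sigma$. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of the Lower Bound in Theorem 5.1

For $k\ge16$, put

$$g=1,\qquad\sigma=k\lceil17\ln(ek)\rceil,\qquad n_k=k(k+1)\sigma+1,\qquad J=kn_k.$$

Take a well spread main part, and add one voter $v$ who abstains in all main rounds. There are now $n_k$ voters. Add $n_k$ rounds in which $v$ approves only $z$ and everyone else approves only $y_1$. The resulting election is single-choice and has two candidates.

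Suppose that a $z$-heavy outcome provides EJR+. It then provides JR, and $d(\{v\})=1$, so it selects $z$ in some added round. The group $S_0$ of Lemma C.2 agrees in that round and does not approve the winner. By alternative (i) and the inequality $k^2\sigma/n_k\ge1-1/k$, some member of $S_0$ has satisfaction at least

$$\Big\lfloor\Big(1-\frac2k\Big)\Big(1-\frac1k\Big)\frac{k^2\sigma}{n_k}\,J\Big\rfloor\ge\Big(1-\frac4k\Big)J.$$

But every member has satisfaction at most $(1-7/k)J+n_k=(1-6/k)J$, a contradiction.

Every EJR+ outcome therefore has welfare at most $15L\sigma+n_k^2\le16L\sigma$, and the ratio is at least $k/16$. Since $n_k=\Theta(k^3\log k)$, choosing the largest $k$ with $n_k\le n$ proves the bound for $n\ge n_{16}$. Smaller $n$ affect only the constant. ∎

### D.2 Proof of the Upper Bound in Theorem 5.1

We construct a safe outcome, and make no attempt to optimize constants. Rounds without approvals affect neither welfare nor safety, so we delete them. By Lemma 2.3, every $Y_r$ is then nonempty.

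Let $Z_r$ be the set of approvers of the candidate other than $o_r$, and define

$$X_r=Z_r\setminus Y_r,\qquad\mu_r=\min_{i\in Y_r}u_i,\qquad A=\sum_r|X_r|,\qquad\beta=\frac AW,\qquad\gamma=n^{-1/3}.$$

Then $\mathrm{Util}^*(E)\le W+A$. If $\beta<10^7n^{1/3}$, the reference outcome suffices. We therefore assume $\gamma\beta\ge10^7$. Since $\beta\le n$, this also gives $\gamma<1/3000$.

The *share* of a set $R$ of rounds is $\sum_{r\in R}|X_r|/A$. For arbitrary subsets $X'_r\subseteq X_r$, we have

$$\Big(\sum_{r\in R}|X'_r|\Big)^2\le3W^2\sum_{r\in R}\min\Big\{\frac1{\mu_r},\,w(X'_r)\Big\}.\tag{3}$$

To see this, discard the empty sets and apply Lemma 2.4 with $t_r=\min\{1/\mu_r,w(X'_r)\}$. Then $w(X'_r)/t_r\le\max\{\mu_r\pi_r,1\}\le|Y_r|$, and $\sum_r|Y_r|=W$.

To *reverse* a round is to select the candidate other than $o_r$. For an outcome obtained by reversals, let $u'_i$ be the new satisfaction of voter $i$, and put

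$$e_i=\max\Big\{0,\ \frac1{u'_i+1}-\frac1{u_i+1}\Big\},\qquad\varepsilon_r=\sum_{i\in Y_r\cup Z_r}e_i.$$

**Claim 1.** *Let $B$ be a set of rounds with share at least $1/5$. There are an outcome $\mathbf o'$, obtained by reversing some rounds of $B$, and a set $G$ of voters such that:*

- **(F1)** *$\mathrm{Util}(\mathbf o')\ge\gamma A/20$;*
- **(F2)** *$u'_i\ge2(u_i+1)$ for all $i\in G$, and $\sum_{r\in B}|X_r\setminus G|\le A/10$;*
- **(F3)** *$u'_i>u_i/2$ whenever $u_i\ge8$;*
- **(F4)** *$\sum_r\varepsilon_r\le40\gamma n$.*

*Proof.* Mark every round independently with probability $\gamma$, and reverse the marked rounds that lie in $B$.

Let $\alpha_i$ count the rounds $r\in B$ with $i\in X_r$. Call $i$ *frequent* if $\gamma\alpha_i\ge1000(u_i+1)$. By the first assertion of Lemma 2.4, the values $\alpha_i$ of all other voters sum to at most $3000W/\gamma\le A/20$.

Let $G$ consist of the frequent voters for whom at least $\gamma\alpha_i/2$ of these $\alpha_i$ rounds are marked. By Chebyshev's inequality, a frequent voter is outside $G$ with probability at most $4/(\gamma\alpha_i)\le1/250$. By Markov's inequality, the values $\alpha_i$ of the frequent voters outside $G$ sum to at most $A/20$, except with probability at most $0.08$.

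When this bound holds, $\sum_{i\notin G}\alpha_i\le A/10$, and so $\sum_{i\in G}\alpha_i\ge A/10$. Every $i\in G$ has $u'_i\ge\gamma\alpha_i/2$. This gives (F1) and (F2).

Next, let $b_i$ count the unmarked rounds with $i\in Y_r$. Then $u'_i\ge b_i$ and $b_i\sim\mathrm{Bin}(u_i,1-\gamma)$. For $u_i\ge8$,

$$\Pr[b_i\le u_i/2]\le2^{u_i}\gamma^{u_i/2}\le(4\gamma)^4.$$

Thus (F3) fails with probability at most $256n\gamma^4=256\gamma<0.1$.

Finally, $e_i\le1/(b_i+1)-1/(u_i+1)$, and

$$\mathbb E\Big[\frac1{b_i+1}\Big]=\frac{1-\gamma^{u_i+1}}{(1-\gamma)(u_i+1)}.$$

Hence $\mathbb E[e_i]\le2\gamma/(u_i+1)$, and Lemma 2.3 gives $\mathbb E[\sum_r\varepsilon_r]\le4\gamma n$. So (F4) fails with probability at most $0.1$. The three failure probabilities sum to less than $1$. ∎

The next claim gives a sufficient condition for $\mathbf o'$ to be safe at a given level.

**Claim 2.** *Let $\mathbf o'$ and $G$ be as in Claim 1. Fix $d\ge1$ and let $U'=\{i:u'_i<d\}$. Then $\mathbf o'$ is safe at level $d$ if there are a set $R$ of rounds and subsets $X'_r\subseteq X_r$ such that:*

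- *(a) $\sum_{r\in R}|X'_r|\ge A/10$;*
- *(b) $X'_r\cap U'\subseteq G$ for all $r\in R$;*
- *(c) for each $r\in R$, either $\mu_r\le d/2$, or some $i\in Y_r\setminus U'$ has $u_i\le64\mu_r$.*

*Proof.* For $S\in\{Y_r,Z_r\}$, define the slack $\Delta_r(S)=\pi_r+\varepsilon_r-|S\cap U'|/d$. By the definition of $\pi_r$ and Lemma 2.3,

$$\Delta_r(Y_r)\ge\sum_{i\in Y_r}\Big(\frac1{u_i}+e_i-\frac{\mathbf 1[i\in U']}d\Big),\qquad\Delta_r(Z_r)\ge\sum_{i\in Z_r}\Big(\frac1{u_i+1}+e_i-\frac{\mathbf 1[i\in U']}d\Big).$$

All summands are nonnegative, because each $i\in U'$ satisfies $1/d\le1/(u'_i+1)\le1/(u_i+1)+e_i$.

Let $r\in R$. By (c), one summand of the first sum is at least $1/(64\mu_r)$. By (b) and (F2), each $i\in X'_r$ contributes at least $1/(2(u_i+1))$ to the second sum. Using (F4), and then (3) and (a), we obtain

$$\begin{aligned}
\frac1d\sum_rh_r(U')&=\sum_r\big(\pi_r+\varepsilon_r-\min\{\Delta_r(Y_r),\Delta_r(Z_r)\}\big)\\
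&\le n+40\gamma n-\frac1{64}\sum_{r\in R}\min\Big\{\frac1{\mu_r},\,w(X'_r)\Big\}\\
&\le n+40n^{2/3}-\frac{\beta^2}{19200}<n.
\end{aligned}$$

This proves the claim. ∎

It remains to choose $B$ so that $\mathbf o'$ is safe at every level. For each integer $b\ge1$, let $R_b=\{r:b/2<\mu_r<8b\}$.

**Case 1: every $R_b$ has share at most $1/2$.** Apply Claim 1 with $B$ equal to the set of all rounds. Given $d$, let $R$ be the complement of $R_d$, and put $X'_r=X_r\cap G$.

Condition (b) is immediate, and (a) follows from (F2). For $r\in R$, either $\mu_r\le d/2$ or $\mu_r\ge8d$. In the latter case, (F3) shows that a voter of $Y_r$ with $u_i=\mu_r$ is outside $U'$. Thus (c) holds, and Claim 2 applies.

**Case 2: some $R_b$ has share greater than $1/2$.** List the voters with $u_i\le32b$ in nonincreasing order of $u_i$. Let $T$ be the shortest prefix of this list for which

$$B_T=\{r\in R_b:Y_r\cap T\ne\varnothing\}$$

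has share at least $1/4$. Such a prefix exists, since the full list meets $Y_r$ for every $r\in R_b$. Let $d^*$ be the value $u_i$ of the last voter of $T$.

This last voter belongs to $Y_r$ in at most $32b$ rounds of $R_b$, and the values $1/\mu_r$ of these rounds sum to at most $64$. By (3), their share is at most $\sqrt{192}/\beta<1/20$. By the minimality of $T$, the share of $B_T$ is less than $3/10$.

Hence $B=R_b\setminus B_T$ has share at least $1/5$, and we apply Claim 1 to it. No reversed round has a member of $T$ in $Y_r$, so $u'_i\ge u_i$ for all $i\in T$. By (F3), every voter with $u_i>32b$ has $u'_i>16b$. We distinguish three ranges of $d$.

- *Suppose $d\ge16b$.* Take $R=B$ and $X'_r=X_r\cap G$. Condition (a) follows from (F2), and (b) is immediate. Condition (c) holds because $\mu_r<8b\le d/2$.

- *Suppose $d^*<d<16b$.* A voter with $u_i\ge d$ either belongs to $T$ or has $u_i>32b$. In both cases $u'_i\ge d$. Hence $U'\subseteq\{i:u_i<d\}$, and $\mathbf o'$ inherits safety at level $d$ from the reference outcome.

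- *Suppose $d\le d^*$ and $d<16b$.* Take $R=B_T$ and $X'_r=\{i\in X_r:u_i>32b\}$. These sets avoid $U'$, which gives (b). For $r\in R$, the set $Y_r$ contains a voter $i\in T$. She has $u'_i\ge d^*\ge d$ and $u_i\le32b<64\mu_r$, which gives (c). Finally,
$$|X_r\setminus X'_r|\le(32b+1)\,w(Z_r)\le33b\,\pi_r\le\frac{33b\,|Y_r|}{\mu_r}\le66|Y_r|.$$
Thus $\sum_{r\in R}|X'_r|\ge A/4-66W\ge A/10$, which gives (a).

In both cases $\mathbf o'$ is safe, and therefore provides EJR+. Since $\mathrm{Util}^*(E)\le W+A\le2A$, property (F1) gives $\mathrm{Util}^*(E)\le40n^{1/3}\,\mathrm{Util}(\mathbf o')$. Together with the case $\beta<10^7n^{1/3}$, this proves $\rho_{\mathrm{EJR+}}(E)\le1+10^7n^{1/3}$. ∎
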